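# PAC-Bayesian Collective Stability with a Near-Optimal Dependence Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds based on collective stability decay with the size $n$ of each structured example, but they are multiplied by the largest row sum of a matrix of mixing coefficients. We ask what this factor should be. Under the same assumptions, we prove that one may first lower every coefficient by $1/(8\sqrt n)$ and discard those that become negative. This can improve the bound by a factor of order $\sqrt n$. A lower bound shows that the new factor is optimal for every decay profile, up to logarithms in the factor and in the threshold. For coefficients that decay as $k^{-a}$, with $1/2<a<1$, the worst-case error from one example is $n^{1/(2a)-1}$ up to logarithms, whereas the row sum gives $n^{1/2-a}$. Our bound also requires stability only at the training examples. Finally, when mixing holds under arbitrary conditioning, we obtain the rate $n^{-1/2}$ for every $a>1/2$, and this exponent is sharp.

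## 1 INTRODUCTION

London et al. (2014) proved that a structured predictor can generalize from a few large examples even when it is stable only with high probability. For $m$ examples of size $n$, the leading term of their PAC-Bayes bounds has order

$$\|\boldsymbol\Theta\|_\infty\sqrt{\frac{\text{Complexity}}{mn}},\qquad \|\boldsymbol\Theta\|_\infty=1+\max_i\sum_{j>i}\theta_{i,j},$$

where the $\theta_{i,j}$ are mixing coefficients of the data distribution. The row sum charges for every coefficient, however small. If each variable has influence of order $n^{-1/2}$ on the rest of the example, the bound no longer decreases with $n$.

We show that coefficients of this size need not be paid for. With no further assumption, the leading term can be replaced by

$$\mathrm O\left(\Big(1+\max_i\sum_{j>i}\big(\theta_{i,j}-\tfrac1{8\sqrt n}\big)_+\Big)\sqrt{\frac{\text{Complexity}}{mn}}\right).$$

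We also show that coefficients a logarithmic factor above the threshold must be paid for almost in full. Together, these results determine the worst-case generalization error for every decay profile, up to logarithms, when the complexity is polylogarithmic. This includes the regime emphasized by London et al.

Our contributions are as follows. We first prove a moment-generating function inequality in terms of thresholded mixing coefficients (Theorem 1). A second inequality treats distributions that mix under arbitrary conditioning (Theorem 2). We then derive a PAC-Bayes bound that implies both main bounds of London et al. and measures stability on the training set (Theorem 3), and we prove the corresponding lower bound (Theorem 4). Three examples compare the resulting rates with earlier ones.

### 1.1 Related Work

Collective stability was introduced by London et al. (2013) and combined with the PAC-Bayes framework (McAllester, 1999) by London et al. (2014). London et al. (2016) improved the treatment of bad inputs and allowed more general losses. Their bounds use the $\infty$-norm of a dependency matrix conditioned on the good inputs. Boll and Schnörr (2023) gave a bound in terms of the Wasserstein dependency matrices of Kontorovich and Raginsky (2017). We compare with these results in Sections 5.1 and 6.1.

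The underlying concentration inequalities belong to a long line of coupling and martingale arguments (Marton, 1996; Djellout et al., 2004; Chazottes et al., 2007; Kontorovich and Ramanan, 2008; Paulin, 2015; Li, 2026). The martingale arguments control the change in a conditional mean by the expected number of disagreements in a coupling. Given only the mixing matrix considered here, they yield the root mean square of its row sums. Our argument needs only a truncated count of the disagreements. For lattice Markov random fields, Chazottes et al. (2026) derive Gaussian concentration from exponential strong spatial mixing. Our Theorem 2 allows polynomial decay and general graphs.

Several ingredients are borrowed. We use the maximal coupling of Goldstein (1979) and Fiebig (1993), as earlier work does. The proof of Theorem 1 tracks the location estimator of Huber (1964) with a discrete form of Skorokhod's (1961) reflection. The quantity bounded in the proof of Theorem 2 is known as coupling independence (Chen and Zhang, 2023). We handle unstable inputs with the Lipschitz envelope of McShane (1934), which Combes (2015) used to extend McDiarmid's inequality. The same envelope appears in distributionally robust optimization (e.g., Gao, 2023). The lower bound uses distance amplification by expanders, due to Alon et al. (1992).

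## 2 PRELIMINARIES

An example is a vector $\mathbf Z=(Z_i)_{i=1}^n$ with distribution $\mathbb P$. Each $Z_i=(X_i,Y_i)$ lies in a standard Borel space $\mathcal Z=\mathcal X\times\mathcal Y$, and we call the index $i$ a *site*. The training set $\hat{\mathbf Z}=(\mathbf Z^{(l)})_{l=1}^m$ consists of $m$ independent examples. We write $D_{\mathrm H}$ for the Hamming distance on $\mathcal Z^n$, and "Lipschitz" always refers to this distance. All sets and functions, including those defined by suprema, are taken to be measurable.

A hypothesis $h\in\mathcal H$ maps $\mathcal X^n$ to $\hat{\mathcal Y}^n$, where $\hat{\mathcal Y}$ is a subset of a Euclidean space. For $M>0$, a loss $\ell$ is *$(M,\Lambda)$-admissible* if it takes values in $[0,M]$ and $|\ell(y,\hat y)-\ell(y,\hat y')|\le\Lambda\|\hat y-\hat y'\|_1$. (A loss whose range has length $M$ can be shifted into $[0,M]$.) Let

$$L(h,\mathbf z)\triangleq\frac1n\sum_{i=1}^n\ell(y_i,h_i(\mathbf x)),\qquad L(h,\hat{\mathbf Z})\triangleq\frac1m\sum_{l=1}^mL(h,\mathbf Z^{(l)}),\qquad \overline L(h)\triangleq\mathbb E\,L(h,\mathbf Z).$$

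Admissibility gives

$$|L(h,\mathbf z)-L(h,\mathbf z')|\le\frac{M D_{\mathrm H}(\mathbf z,\mathbf z')+\Lambda\|h(\mathbf x)-h(\mathbf x')\|_1}{n}.\tag{1}$$

The prior $\mathbb H$ on $\mathcal H$ is fixed in advance, while the posterior $\mathbb Q$ may depend on the data. Averages over $h\sim\mathbb Q$ are written $L(\mathbb Q,\hat{\mathbf Z})$ and $\overline L(\mathbb Q)$.

## 3 COLLECTIVE STABILITY

We use a pointwise form of collective stability. Throughout, a level $\beta\ge0$ and a possibly empty set $\mathcal B\subseteq\mathcal Z^n$ of bad inputs are fixed before the data are drawn.

**Definition 1.** A hypothesis $h$ is *stable at* $\mathbf z$ if

$$\|h(\mathbf x)-h(\mathbf x')\|_1\le\beta\,D_{\mathrm H}(\mathbf z,\mathbf z')\qquad\text{for all }\mathbf z'\notin\mathcal B.$$

The *empirical instability* of a posterior is

$$\hat\eta(\mathbb Q)\triangleq\frac1m\sum_{l=1}^m\mathbb Q\{h\text{ is not stable at }\mathbf Z^{(l)}\}.$$

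The definitions of London et al. (2014) ask for stability at all good inputs at once. A hypothesis has *$\beta$-uniform collective stability* if it is stable everywhere with $\mathcal B=\emptyset$. The class has *$(\mathbb P,\nu,\mathbb Q,\eta,\beta)$ collective stability* if $\mathbb P(\mathcal B)\le\nu$ and, outside a set of $\mathbb Q$-measure at most $\eta$, every hypothesis is stable at every $\mathbf z\notin\mathcal B$. In that case $\hat\eta(\mathbb Q)\le\eta$ whenever no training example lies in $\mathcal B$.

## 4 STATISTICAL TOOLS

This section states our two moment-generating function inequalities. Both bound the following quantity.

**Definition 2.** The *concentration factor* $\sigma(\mathbb P)$ is the least $\sigma\ge0$ such that, for all 1-Lipschitz $f$ and all $\lambda\in\mathbb R$,

$$\mathbb E\,e^{\lambda(f(\mathbf Z)-\mathbb Ef(\mathbf Z))}\le\exp(n\sigma^2\lambda^2/8).$$

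We measure dependence as London et al. do. A *filtration* is a sequence $\boldsymbol\pi=(\pi_i)_{i=1}^n$ of permutations of $[n]$ with $\pi_i(1:i)=\pi_{i+1}(1:i)$. After relabeling the sites, we may assume that $\pi_i(1:i)=(1,\dots,i)$. Thus the sites are revealed in a fixed order, and each site has its own ranking of the later ones.

**Definition 3.** For $i<j$, let

$$\theta_{i,j}\triangleq\sup_{\mathbf z,z,z'}\big\|\mathbb P(\mathbf Z_{\pi_i(j:n)}\mid\mathbf Z_{1:i}=(\mathbf z,z))-\mathbb P(\mathbf Z_{\pi_i(j:n)}\mid\mathbf Z_{1:i}=(\mathbf z,z'))\big\|_{\mathrm{TV}}.$$

The *dependency matrix* $\boldsymbol\Theta$ is upper triangular, with these entries and a unit diagonal. For $\epsilon\ge0$, its *thresholded row sums* and their root mean square are

$$r_i(\epsilon)\triangleq1+\sum_{j>i}(\theta_{i,j}-\epsilon)_+,\qquad \tau_\epsilon\triangleq\Big(\frac1n\sum_{i=1}^nr_i(\epsilon)^2\Big)^{1/2}.$$

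Here the conditional laws are generated by fixed versions of the kernels $\mathbb P(Z_i\mid\mathbf Z_{1:i-1})$. When $\mathcal Z$ is countable, one may restrict attention to histories of positive probability. Note that $1\le\tau_\epsilon\le\tau_0\le\|\boldsymbol\Theta\|_\infty$.

**Theorem 1.** *For every distribution $\mathbb P$ on $\mathcal Z^n$ and every filtration,*

$$\sigma(\mathbb P)\le\min\big\{\tau_0,\ 11\,\tau_{1/(8\sqrt n)}\big\}.$$

The first term is the known martingale bound, and the second is new. The usual argument follows the conditional mean of $f$, so an event of probability $\epsilon$ on which all the variables change costs $n\epsilon$. We instead follow the conditional mean of $f-x$ clipped to $[-w,w]$, where $x$ is a moving center and $w$ is of the order of the final fluctuations. The same event then costs only $2w\epsilon$. The proof is in Appendix A.2.

Spatial mixing conditions for random fields usually allow conditioning on any set of sites. This stronger assumption gives a stronger conclusion.

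**Definition 4.** Let $\mathcal Z$ be countable. For each site $i$, fix nested sets $\{i\}=N_i(1)\subset\dots\subset N_i(n)=[n]$ with $|N_i(k)|=k$, and put $N_i(k)=[n]$ for $k>n$. A *pinning* is an assignment of positive probability to a set of sites. We say that $\mathbb P$ has *pinned profile* $(\vartheta_k)_{k\ge1}$, with $\vartheta_k\in[0,1]$, if the following holds for all $i$ and $k$. Whenever two pinnings of the same set differ only at site $i$, the conditional laws of the variables outside $N_i(k)$ are within $\vartheta_k$ in total variation.

**Theorem 2.** *Suppose that $\mathbb P$ has pinned profile $(\vartheta_k)$ and that an integer $k_0\ge1$ satisfies*

$$\sum_{k\in\{k_0,2k_0,4k_0,\dots\},\ k<n}\vartheta_k\sqrt{k\ln(e/\vartheta_k)}\le\frac16,$$

*where terms with $\vartheta_k=0$ vanish. Then $\sigma(\mathbb P)\le2\big(1+\sum_{k<k_0}\vartheta_k\big)$.*

The proof is in Appendix A.3.

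## 5 PAC-BAYES BOUNDS

We now state the generalization bound and its converse. For the upper bound, we replace each loss by a Lipschitz envelope, which dominates the loss on good inputs and does not exceed it at points of stability. The envelope concentrates by Theorem 1 whether or not the hypothesis is stable, and a change of measure completes the argument. Full proofs are in Appendices B and C.

### 5.1 Upper Bound

**Theorem 3.** *Fix $m,n\ge1$, $\delta\in(0,1)$, $\beta\ge0$, a filtration, a set $\mathcal B$ with $\mathbb P(\mathcal B)\le\nu$, an $(M,\Lambda)$-admissible loss and a prior $\mathbb H$. Let*

$$\sigma=\min\{\tau_0,\ 11\,\tau_{1/(8\sqrt n)}\}.$$

*With probability at least $1-\delta$, every posterior $\mathbb Q$ satisfies*

$$\overline L(\mathbb Q)-L(\mathbb Q,\hat{\mathbf Z})\le M\big(\hat\eta(\mathbb Q)+\nu\big)+(M+\Lambda\beta)\,\sigma\sqrt{\frac{D_{\mathrm{KL}}(\mathbb Q\|\mathbb H)+\ln(\sqrt2/\delta)}{mn}}.\tag{2}$$

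*The same holds with $\sigma$ replaced by any positive upper bound on $\sigma(\mathbb P)$, such as that of Theorem 2.*

For comparison, Theorem 3 of London et al. (2014) assumes $(\mathbb P,\nu,\mathbb Q,\eta,\beta)$ collective stability and $\delta>2\nu(mn)^2$. Its right-hand side is

$$M\eta+2\sqrt2\,(M+\Lambda\beta)\|\boldsymbol\Theta\|_\infty\sqrt{\frac{D_{\mathrm{KL}}(\mathbb Q\|\mathbb H)+\ln\frac{2}{\delta-2\nu(mn)^2}}{mn}}.\tag{3}$$

To recover it, apply Equation 2 with $\delta-m\nu$ in place of $\delta$. Except with probability $m\nu$, no training example is bad, and then $\hat\eta(\mathbb Q)\le\eta$. The term $M\nu\le M/(2\sqrt{mn})$ is absorbed by the difference between the constants $1$ and $2\sqrt2$. Taking $\mathcal B=\emptyset$ likewise recovers their Theorem 2.

One may also apply Theorem 3 to $\mathbb P$ conditioned on the complement of $\mathcal B$. This adds $m\nu$ to the failure probability and changes the risk by at most $M\nu$. The result is a bound of the type given by London et al. (2016), with the conditional dependency matrix thresholded. Our proof uses decomposability of the loss only through Equation 1.

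### 5.2 Lower Bound

A *profile* is a sequence $1\ge\theta_1\ge\dots\ge\theta_{n-1}\ge0$. Let $\mathcal P_n(\theta)$ be the class of distributions that have a filtration with $\theta_{i,i+k}\le\theta_k$ for all $i$ and $k$, and let

$$t_\theta(\epsilon)\triangleq1+\sum_{k=1}^{n-1}(\theta_k-\epsilon)_+.$$

Consider a $(1,1)$-admissible loss and hypotheses with $\beta$-uniform collective stability, where $\beta\ge1$. On $\mathcal P_n(\theta)$, the better of Theorem 3 and the ordinary PAC-Bayes bound has order at most

$$\frac1{\sqrt m}\min\Big\{1,\ \frac{\beta\,t_\theta(1/(8\sqrt n))}{\sqrt n}\Big\}\sqrt{D_{\mathrm{KL}}(\mathbb Q\|\mathbb H)+\ln(2/\delta)}.\tag{4}$$

**Theorem 4.** *There are absolute constants $c,C,n_0>0$ with the following property. For all $n\ge n_0$, $m\ge1$, $\beta\ge1$ and every profile $\theta$, there exist a distribution in $\mathcal P_n(\theta)$ on a finite space, a $(1,1)$-admissible loss and a hypothesis $h$ with $\beta$-uniform collective stability such that, with probability at least $c$,*

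$$\overline L(h)-L(h,\hat{\mathbf Z})\ge\frac c{\sqrt m}\min\Big\{1,\ \frac{\beta\,t_\theta(C\ln n/\sqrt n)}{\sqrt n\,\ln^2n}\Big\}.$$

The class here has a single member, so the KL divergence is zero. Equation 4 is therefore optimal in $m$, $n$, $\beta$ and the profile, up to logarithms in the factor and in the threshold, whenever its complexity term is polylogarithmic. We do not claim optimality for larger complexity terms. The construction also uses the freedom to choose a filtration, so it does not give the same lower bound for a single static ordering.

## 6 EXAMPLES

In this section, $M$, $\Lambda$ and $\beta$ are constants and $\hat\eta=\nu=0$. This covers, for instance, the bounded, strongly convex templated models of London et al. (2014) on graphs of bounded degree. We omit the complexity term from the rates.

### 6.1 Weak Global Dependence

Suppose that every $\theta_{i,j}$ is at most $1/(8\sqrt n)$. Then $\sigma\le11$, and Theorem 3 gives the rate $1/\sqrt{mn}$ of independent data. The transition above this level is abrupt. For the constant profile $\theta_k=\ln^2n/\sqrt n$ and large $n$, Theorem 4 shows that the error can be $\Omega(1/\sqrt m)$.

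As a first instance, let $S$ be a hidden fair sign and let $0<\epsilon<1$. Given $S$, let $X_1,\dots,X_n$ be independent signs with mean $\epsilon S$, and let the labels be constant. If $S$ has conditional mean $u$ under some pinning, then further observing $X_i=\pm1$ changes this mean to $(u\pm\epsilon)/(1\pm\epsilon u)$. The two values differ by

$$\frac{2\epsilon(1-u^2)}{1-\epsilon^2u^2}\le2\epsilon.$$

Hence all coefficients in Definitions 3 and 4 are at most $\epsilon$.

Under any filtration, $\theta_{1,j}$ equals $\epsilon$ times the total variation distance between the laws of $n-j+1$ independent signs with means $\epsilon$ and $-\epsilon$. For $\epsilon=1/(8\sqrt n)$ and $j\le n/2$, the central limit theorem bounds this distance away from zero. So $\|\boldsymbol\Theta\|_\infty=\Omega(\sqrt n)$, and Equation 3 does not decay with $n$.

The same model shows that the order of the threshold in Theorem 1 is exact. The 1-Lipschitz function $\frac12\sum_iX_i$ has variance at least $n^2\epsilon^2/4$, while Definition 2 bounds this variance by $n\sigma(\mathbb P)^2/4$. Thus

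$$\sigma(\mathbb P)\ge\epsilon\sqrt n,\qquad\text{although }\tau_\epsilon=1.\tag{5}$$

A second instance separates our bound from those based on Wasserstein dependency matrices. Let $n=2k\ge4$ and $\epsilon=1/(8\sqrt n)$. Draw independent uniform pointers $X_1,\dots,X_k\in[k]$, and activate each with an unobserved coin of bias $\epsilon$. Let $X_{k+j}$ indicate that some active pointer equals $j$. These indicators are independent given the pointers, and an inactive pointer affects nothing. So $\theta_{i,j}\le\epsilon$ and $\sigma\le11$.

However, for all $i,j\le k$, changing $X_i$ can change $\mathbb P(X_{k+j}=1\mid\mathbf X_{1:i})$ by $\epsilon(1-\epsilon/k)^{k-i}\ge\epsilon/2$. Every Wasserstein dependency matrix $\Gamma$ for this order therefore has $k^2$ entries of size at least $\epsilon/2$. The resulting factor $\|\Gamma\mathbf 1\|_2/\sqrt n$ (Kontorovich and Raginsky, 2017; Boll and Schnörr, 2023) is $\Omega(\sqrt n)$. On other distributions, that factor can be smaller than ours.

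### 6.2 Polynomial Decay

Let $\theta_k=k^{-a}$ with $1/2<a<1$. For large $n$ and $1/(8\sqrt n)\le\epsilon\le1$, the sum $t_\theta(\epsilon)$ has order $\epsilon^{1-1/a}$. By Theorems 3 and 4, the worst-case error over $\mathcal P_n(\theta)$ is

$$m^{-1/2}\,n^{-(2a-1)/(2a)},$$

with logarithms lost only in the lower bound. Equation 3 gives $m^{-1/2}n^{-(2a-1)/2}$. At $a=3/4$, for example, the rate from one example improves from $n^{-1/4}$ to $n^{-1/3}$, and the exponent $1/3$ is optimal.

### 6.3 Random Fields

Now suppose that $\mathbb P$ has a pinned profile with $\vartheta_k\le Ak^{-a}$. If $a>1/2$, the series in Theorem 2 has geometrically decaying tails, so $k_0$ can be chosen in terms of $A$ and $a$ alone. Theorem 3 then gives the rate $1/\sqrt{mn}$. If $a<1/2$, Equation 5 with $\epsilon=n^{-a}$ shows that $\sigma(\mathbb P)$ can grow polynomially. The critical exponent is therefore $1/2$, whereas summing the coefficients requires $a>1$.

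On a graph, form the sets $N_i(k)$ in order of distance from $i$. Suppose that, under any pinning, changing one site moves the joint law of the sites beyond distance $r$ by at most $\phi(r)$. Then we may take $\vartheta_k\le\phi(r)$ whenever all balls of radius $r$ have at most $k$ sites. This gives the rate $1/\sqrt{mn}$ under the following conditions.

| Graph | Decay | By summing the coefficients | By Theorem 2 |
|---|---|---|---|
| Subset of $\mathbb Z^d$ | $\phi(r)=\mathrm O(r^{-b})$ | $b>d$ | $b>d/2$ |
| Maximum degree $\Delta\ge3$ | $\phi(r)=\mathrm O(\rho^r)$ | $\rho<(\Delta-1)^{-1}$ | $\rho<(\Delta-1)^{-1/2}$ |

## 7 CONCLUSION

The price of dependence in collective stability bounds is, up to logarithms, the row sum of the mixing coefficients after thresholding at order $n^{-1/2}$. Stability is needed only at the training examples, and mixing under arbitrary conditioning halves the decay exponent required for the independent rate. We have not determined the exact logarithmic factors, or whether the threshold can be raised when the KL divergence grows polynomially with $n$.

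## A PROOFS FOR SECTION 4

We use two standard results.

**Azuma–Hoeffding inequality** (see McDiarmid, 1998). Let $(S_k)_{k=0}^n$ be a martingale with $S_0=0$ whose $i$th increment lies, given the past, in an interval of length $b_i$. Then, for $\lambda\in\mathbb R$ and $u>0$,

$$\mathbb E\,e^{\lambda S_n}\le e^{\lambda^2\|b\|_2^2/8},\qquad \Pr\{\max_kS_k\ge u\}\le e^{-2u^2/\|b\|_2^2}.$$

**Maximal coupling** (Goldstein, 1979; Fiebig, 1993). Any two laws $\mu,\mu'$ on $\mathcal Z^N$ have a coupling $(\mathbf U,\mathbf U')$ such that, simultaneously for all $k\in[N]$,

$$\Pr\{\mathbf U_{k:N}\ne\mathbf U'_{k:N}\}=\|\mu_{k:N}-\mu'_{k:N}\|_{\mathrm{TV}}.$$

For this coupling, put $T\triangleq1+\max\{k:U_k\ne U'_k\}$, with $\max\emptyset=0$. The displayed probability then equals $\Pr\{T>k\}$.

### A.1 A Martingale Inequality for Clipped Means

**Lemma 1.** *Let $F$ be a bounded function of $\mathbf Z$, let $w>0$, and let $\psi(u)=\max\{-w,\min\{w,u\}\}$. Define*

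$$\Psi_i(x)\triangleq\mathbb E[\psi(F-x)\mid\mathbf Z_{1:i}].$$

*Suppose that, for every $x\in\mathbb R$ and every history $\mathbf Z_{1:i-1}$, changing $Z_i$ changes $\Psi_i(x)$ by at most $b_i$. If $\|b\|_2\le w/2$, then for all $\lambda\in\mathbb R$,*

$$\mathbb E\,e^{\lambda(F-\mathbb EF)}\le\exp(8w^2\lambda^2/9).$$

*Proof.* Each $\Psi_i$ is continuous and nonincreasing, and tends to $\pm w$ as $x\to\mp\infty$. For $x\le y$,

$$\Psi_i(x)-\Psi_i(y)=\int_x^y\Pr\{|F-t|<w\mid\mathbf Z_{1:i}\}\,dt.\tag{6}$$

For fixed $t$, the sequence $(\Psi_j(t))_j$ is a martingale ending at $\psi(F-t)$, and its $j$th increment has conditional variance at most $b_j^2/4$. Consequently, whenever $|\Psi_i(t)|\le b_i$,

$$\Pr\{|F-t|\ge w\mid\mathbf Z_{1:i}\}\le\frac{\mathbb E[\psi(F-t)^2\mid\mathbf Z_{1:i}]}{w^2}\le\frac{b_i^2+\frac14\sum_{j>i}b_j^2}{w^2}\le\frac14.\tag{7}$$

*A moving center.* Choose a constant $x_0$ with $\Psi_0(x_0)=0$, and set

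$$x_i\triangleq\min\{x\ge x_{i-1}:\Psi_i(x)\le0\}.$$

Then $x_i$ is a function of $\mathbf Z_{1:i}$. We have $\Psi_i(x_i)\le0$, with equality if $x_i>x_{i-1}$. The variables

$$d_i\triangleq\Psi_i(x_{i-1})-\Psi_{i-1}(x_{i-1})$$

are martingale differences with conditional ranges of length at most $b_i$. In particular, $d_i\le b_i$.

If $x_i>x_{i-1}$, then every $t\in[x_{i-1},x_i]$ satisfies

$$0\le\Psi_i(t)\le\Psi_i(x_{i-1})\le d_i\le b_i.$$

Equations 6 and 7 therefore give

$$\Psi_i(x_{i-1})-\Psi_i(x_i)\ge\tfrac34(x_i-x_{i-1}).$$

This inequality is trivial if $x_i=x_{i-1}$. Summing it, we obtain

$$S_k\triangleq\sum_{i\le k}d_i=\Psi_k(x_k)+\sum_{i\le k}\big(\Psi_i(x_{i-1})-\Psi_i(x_i)\big)\ge\Psi_k(x_k)+\tfrac34(x_k-x_0).$$

Let $k$ be the last time at which the center moved, or $0$ if it never did. Then $\Psi_k(x_k)=0$ and $x_k=x_n$. Moreover, $\psi(F-x_n)=\Psi_n(x_n)\le0$, so $F\le x_n$. Hence

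$$\tfrac34(F-x_0)\le\max_{0\le k\le n}S_k.$$

The Azuma–Hoeffding inequality now gives $\Pr\{F-x_0\ge u\}\le\exp(-9u^2/(2w^2))$. Since $\psi$ is odd, the same argument applies to $-F$ with initial center $-x_0$. With $X=F-x_0$ and $v=w^2/9$, we conclude that

$$\Pr\{|X|\ge u\}\le2e^{-u^2/(2v)}.$$

*Centering at the mean.* Integrating this tail bound gives $\mathbb EX^{2k}\le2(2v)^kk!$. For an independent copy $X'$, we have $\mathbb E(X-X')^{2k}\le4^k\,\mathbb EX^{2k}$. By Jensen's inequality, symmetry and $(2k)!\ge2^k(k!)^2$,

$$\mathbb E\,e^{\lambda(F-\mathbb EF)}\le\mathbb E\,e^{\lambda(X-X')}\le1+2\sum_{k\ge1}\frac{(4v\lambda^2)^k}{k!}\le e^{8v\lambda^2}.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

Let $f$ be 1-Lipschitz, and hence bounded. Fix two histories of length $i$ that differ only at site $i$. Couple their continuations maximally, listing the remaining sites in the order $\pi_i(i+1),\dots,\pi_i(n)$. The completed examples satisfy $D_{\mathrm H}(\mathbf Z,\mathbf Z')\le T$, where $T\le n-i+1$ and $\Pr\{T>k\}\le\theta_{i,i+k}$ for $1\le k\le n-i$.

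Since $\mathbb ET\le r_i(0)$, the Azuma–Hoeffding inequality applied to $\mathbb E[f\mid\mathbf Z_{1:i}]$ gives $\sigma(\mathbb P)\le\tau_0$.

Now let $\epsilon=1/(8\sqrt n)$ and $w=4\sqrt n\,\tau_\epsilon$. For every $x$,

$$|\psi(f(\mathbf Z)-x)-\psi(f(\mathbf Z')-x)|\le\min\{T,2w\}.$$

Furthermore,

$$\mathbb E\min\{T,2w\}=\int_0^{2w}\Pr\{T>t\}\,dt\le2w\epsilon+\int_0^\infty(\Pr\{T>t\}-\epsilon)_+\,dt\le2w\epsilon+r_i(\epsilon).$$

We may thus take $b_i=2w\epsilon+r_i(\epsilon)$ in Lemma 1. These values satisfy

$$\|b\|_2\le2w\epsilon\sqrt n+\sqrt n\,\tau_\epsilon=w/4+w/4.$$

The lemma bounds the moment-generating function by $\exp(128\,n\tau_\epsilon^2\lambda^2/9)$. Therefore $\sigma(\mathbb P)\le\frac{32}3\tau_\epsilon\le11\tau_\epsilon$. $\blacksquare$

### A.3 Proof of Theorem 2

Let $D$ be the supremum of $|\mathbb E_\mu f-\mathbb E_{\mu'}f|$, taken over 1-Lipschitz $f$ and over conditional laws $\mu,\mu'$ given two pinnings of the same set that differ at one site. Clearly $D\le n$. Under a pinning that leaves at most $k$ sites free, reveal those sites one at a time. The Azuma–Hoeffding inequality shows that the conditional law satisfies

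$$\mathbb E\,e^{\lambda(f-\mathbb Ef)}\le e^{kD^2\lambda^2/8}.\tag{8}$$

In particular $\sigma(\mathbb P)\le D$, so it suffices to bound $D$.

We need one elementary fact. If $\mathbb Ee^{\lambda X}\le e^{v\lambda^2/2}$ for all $\lambda>0$, and an event $A$ has probability $p>0$, then

$$\mathbb E[X\mathbb 1_A]\le p\sqrt{2v\ln(1/p)}.\tag{9}$$

Indeed, Jensen's inequality gives $e^{\lambda\mathbb E[X\mid A]}\le e^{v\lambda^2/2}/p$, and one optimizes over $\lambda$.

Fix $f,\mu,\mu'$ as above, with the pinnings differing at site $i$. Couple $\mathbf Z\sim\mu$ and $\mathbf Z'\sim\mu'$ maximally, listing the other sites in the order in which they enter the sets $N_i(k)$. The two examples agree outside $N_i(T)$, where $T\le n$ and $\Pr\{T>k\}\le\vartheta_k$. The event $\{T\le k_0\}$ contributes at most

$$\mathbb E\min\{T,k_0\}\le1+\sum_{k<k_0}\vartheta_k$$

to $\mathbb E[f(\mathbf Z)-f(\mathbf Z')]$.

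Next, take $k\in\{k_0,2k_0,\dots\}$ with $k<n$. Let $A=\{k<T\le2k\}$, and let $p\le\vartheta_k$ be its probability. We may assume $p>0$. Let $g$ and $g'$ be the conditional means of $f$, under $\mu$ and $\mu'$ respectively, given the variables outside $N_i(2k)$. Write

$$f(\mathbf Z)-f(\mathbf Z')=[f(\mathbf Z)-g(\mathbf Z)]+[g(\mathbf Z)-g'(\mathbf Z')]+[g'(\mathbf Z')-f(\mathbf Z')].$$

On $A$, the middle term compares two pinnings that differ only at $i$, so it is at most $D$. By Equation 8 with $2k$ free sites, each outer term satisfies the hypothesis of Equation 9 with $v=kD^2/2$. The contribution of $A$ is therefore at most

$$pD\big(1+2\sqrt{k\ln(1/p)}\big)\le3Dp\sqrt{k\ln(e/p)}\le3D\vartheta_k\sqrt{k\ln(e/\vartheta_k)},$$

because $p\sqrt{\ln(e/p)}$ increases on $(0,1]$.

Summing over $k$ and taking the supremum, we find $D\le1+\sum_{k<k_0}\vartheta_k+D/2$. Since $D$ is finite, the theorem follows. $\blacksquare$

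## B PROOF OF THEOREM 3

Let $\gamma=M+\Lambda\beta$, and define the envelope

$$\tilde L(h,\mathbf z)\triangleq\max\Big\{0,\ \sup_{\mathbf z'\notin\mathcal B}\big[L(h,\mathbf z')-\tfrac\gamma nD_{\mathrm H}(\mathbf z,\mathbf z')\big]\Big\}.$$

For every $h$, this function takes values in $[0,M]$ and is $(\gamma/n)$-Lipschitz. It is at least $L(h,\mathbf z)$ when $\mathbf z\notin\mathcal B$. By Equation 1, it is at most $L(h,\mathbf z)$ when $h$ is stable at $\mathbf z$. Setting

$$\Phi_h\triangleq\mathbb E\,\tilde L(h,\mathbf Z)-\frac1m\sum_{l=1}^m\tilde L(h,\mathbf Z^{(l)}),$$

we therefore have

$$\overline L(\mathbb Q)-L(\mathbb Q,\hat{\mathbf Z})\le M\nu+M\hat\eta(\mathbb Q)+\mathbb E_{h\sim\mathbb Q}\Phi_h.\tag{10}$$

By Theorem 1, $\sigma\ge\sigma(\mathbb P)$. Since the examples are independent, $\mathbb Ee^{\lambda\Phi_h}\le e^{v\lambda^2/2}$ with $v=\gamma^2\sigma^2/(4mn)$. For an independent standard normal variable $W$, it follows that

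$$\mathbb E\,e^{\Phi_h^2/(4v)}=\mathbb E\,e^{W\Phi_h/\sqrt{2v}}\le\mathbb E\,e^{W^2/4}=\sqrt2.$$

By Fubini's theorem and Markov's inequality, $\mathbb E_{h\sim\mathbb H}\,e^{\Phi_h^2/(4v)}\le\sqrt2/\delta$ with probability at least $1-\delta$.

The change of measure inequality (Donsker and Varadhan, 1975) states that $\mathbb E_{\mathbb Q}\varphi\le D_{\mathrm{KL}}(\mathbb Q\|\mathbb H)+\ln\mathbb E_{\mathbb H}e^\varphi$ for bounded $\varphi$. On the event above, every $\mathbb Q$ thus satisfies

$$\big(\mathbb E_{h\sim\mathbb Q}\Phi_h\big)^2\le\mathbb E_{h\sim\mathbb Q}\Phi_h^2\le4v\big(D_{\mathrm{KL}}(\mathbb Q\|\mathbb H)+\ln(\sqrt2/\delta)\big).$$

Substituting into Equation 10 proves the theorem. $\blacksquare$

## C PROOF OF THEOREM 4

We first build a gadget in which many weakly influential bits jointly decide the value of a large block. We then pack many gadgets into one example. In this appendix, $\gtrsim$ hides only absolute constants.

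### C.1 The Gadget

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$, let $n^{-1/2}\le p\le1$, and let $s$ be a power of two with $2\le s\le n$. Then there exist independent fair bits $\xi_1,\dots,\xi_N$ with $N\le C_0p^{-2}\ln^2n$, output bits $\mathbf V=(V_1,\dots,V_s)$ and a fair bit $A$, all on one probability space, such that:*

1. *for every $t$ and every value of $\xi_{1:t-1}$, the laws of $(\xi_{t+1:N},\mathbf V)$ given $\xi_t=0$ and given $\xi_t=1$ are within $p$ in total variation;*
2. *the output bits are independent given $\xi_{1:N}$;*
3. *with probability at least $1-n^{-2}$, every output bit equals $A$.*

*Proof.* Let $r=\lceil64/p^2\rceil$, $q=1/(8r)$ and $K=\log_2s$. Let $S$ be the sum of $r$ independent uniform variables on $[0,1]$.

The density of $S$ is at most $2/\sqrt r$. To see this, split off the first binary digit of each summand. Then $2S=B+U+U'$, where the three terms are independent, $B$ is binomial with parameters $r$ and $1/2$, and $U$ is uniform on $[0,1]$. The density of $B+U$ is at most $\max_j\Pr\{B=j\}\le r^{-1/2}$.

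Define a Cantor-like set of $s$ thresholds,

$$\mathcal C\triangleq\Big\{\frac r2+n^{-2}\sum_{j=1}^Ke_jq^j:\ e\in\{0,1\}^K\Big\}.$$

Two thresholds whose strings first differ at position $j$ are at least $n^{-2}q^j/2$ apart. Thresholds that share their first $j$ symbols lie in an interval of length $2n^{-2}q^{j+1}$. These facts give a covering property:

$$\text{if }J\text{ is an interval of length at most }2ra,\text{ then two intervals of length }a\text{ cover }\mathcal C\cap J.\tag{11}$$

This is clear if $\mathcal C\cap J$ has at most one point. Otherwise, let $j$ be the first position at which two of its strings differ. Then $n^{-2}q^j/2\le2ra$. The value of $e_j$ splits $\mathcal C\cap J$ into two parts, each of diameter at most $2n^{-2}q^{j+1}\le8rqa=a$.

The output bits are $\mathbb 1\{S>c\}$ for $c\in\mathcal C$, and $A=\mathbb 1\{S>r/2\}$. By symmetry, $A$ is fair. The bits $\xi_t$ are binary digits of the $r$ summands. We list all the first digits, then all the second digits, and so on, up to the least depth $g_0$ with

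$$r2^{-g_0}<n^{-2}q^K/2.$$

Since $r\le65/p^2\le65n$, we have $g_0=\mathrm O(\ln^2n)$, and $N=rg_0$ obeys the stated bound.

Given these digits, $S$ lies in an interval shorter than every gap of $\mathcal C$. At most one output bit is then undetermined, which proves the second claim. All outputs equal $A$ unless $r/2<S\le r/2+n^{-2}$, so the density bound proves the third.

For the first claim, suppose that $\xi_t$ has depth $g$, and let $a=2^{-g}$. Couple the two conditional laws by giving all other digits, listed or not, the same values. The two sums are then $S_0$ and $S_0+a$, and the outputs differ only if $[S_0,S_0+a]$ meets $\mathcal C$.

Condition on all the other digits of depth at most $g$; these include $\xi_{1:t-1}$. Then $S_0=u+aS'$, where $u$ is fixed and $S'$ has the law of $S$. Only thresholds in $[u,u+(r+1)a]$ can be met. By Equation 11, a disagreement requires $S_0$ to lie in one of two fixed intervals of length $2a$. This confines $S'$ to a set of measure at most $4$, which has probability at most $8/\sqrt r\le p$. $\blacksquare$

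### C.2 Packing the Gadgets

Fix $C\ge\max\{1,\sqrt{8C_0}\}$. Let $\epsilon=C\ln n/\sqrt n$ and $t=t_\theta(\epsilon)$.

**Lemma 3.** *There are absolute constants $c_1,n_0>0$ such that, for $n\ge n_0$, there exist a distribution in $\mathcal P_n(\theta)$ on a finite space, a 1-Lipschitz function $f\ge0$ and a number*

$$R\gtrsim\min\{n,\ t\sqrt n/\ln^2n\}$$

*with $\Pr\{f=0\}\ge c_1$ and $\Pr\{f\ge R\}\ge c_1$.*

*Proof.* Let $\kappa=\max\{j\theta_j:\theta_j>\epsilon\}$, with $\kappa=0$ if this set is empty. Then

$$t\le1+\kappa\sum_{j<n}\frac1j\le1+2\kappa\ln n.$$

If $\kappa\le64\log_2n$, then $t=\mathrm O(\ln^2n)$. In this case, take independent fair bits, $f=(\sum_ix_i-n/2)_+$ and $R=\sqrt n/2$. The central limit theorem gives the claim.

Otherwise, let $j^*$ attain the maximum. Let $p=\theta_{j^*}$, and let $s$ be the largest power of two not exceeding $j^*/32$. Then

$$\log_2n<s\le n/32,\qquad sp\ge\kappa/64\gtrsim t/\ln n.$$

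Apply Lemma 2 with these parameters. Since $p>\epsilon$, we have $N\le n/8$. Set

$$k=\Big\lfloor\min\Big\{\sqrt{\frac n{8N}},\ \frac n{32s}\Big\}\Big\rfloor\ge1,\qquad G=4k^2,$$

and take $G$ independent copies of the gadget.

*Layout.* Form an array with $s$ columns and $16k$ rows. We assign to each gadget one cell in every column, in such a way that any $k$ gadgets together own at least $ks/2$ distinct cells.

A uniformly random assignment has this property with positive probability. Indeed, fix $k$ gadgets and reveal their $ks$ choices in turn. Each choice repeats an earlier cell with conditional probability at most $1/16$. So the probability of at least $ks/2$ repeats is at most $2^{ks}16^{-ks/2}=2^{-ks}$. There are at most $G^k$ sets of $k$ gadgets, and $G\le n/2<2^s$.

*The distribution.* The alphabet is $\{0,1\}^G$. The first $GN\le n/2$ sites hold the bits $\xi$ of all the gadgets, in order. Each such bit is stored in the first component of its site, and the other components are zero. The next $16ks\le n/2$ sites are the cells. Component $g$ of a cell in column $j$ is output $j$ of gadget $g$ if that gadget owns the cell, and zero otherwise. Any remaining sites are constant. We define the conditional kernels on all histories by reading only the first components of the digit sites.

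For a digit site of gadget $g$, the filtration lists the $s$ cells owned by $g$ before all other future sites. By the first claim of Lemma 2, the first $s$ coefficients in this row are at most $p\le\theta_s$. The remaining coefficients vanish, because the digit does not affect the joint law of the future sites outside those cells. By the second claim, the cells are independent given all the digits, so the coefficients in all other rows vanish too. The distribution therefore belongs to $\mathcal P_n(\theta)$.

*The function.* For $\mathbf a\in\{0,1\}^G$, let $E(\mathbf a)$ be the array obtained when every output of gadget $g$ equals $a_g$, for each $g$. If $\mathbf a$ and $\mathbf a'$ differ in at least $k$ components, the layout ensures that $E(\mathbf a)$ and $E(\mathbf a')$ differ in at least $R\triangleq ks/2$ cells. Let $f$ be the Hamming distance from the observed array to the set

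$$\Big\{E(\mathbf a):\sum_ga_g\le G/2\Big\}.$$

This function is 1-Lipschitz.

Except with probability $G/n^2\le1/n$, the observed array is $E(\mathbf A)$, where $\mathbf A$ collects the independent fair bits $A$ of the gadgets. In that case, $f=0$ if $\sum_gA_g\le G/2$, and $f\ge R$ if $\sum_gA_g\ge G/2+k$. The first condition has probability at least $1/2$. The second is a deviation of one standard deviation. Its probability is positive for each $k$ and has a positive limit, so it is bounded below by an absolute constant. For large $n$, this gives both probability bounds. Finally,

$$R\gtrsim\min\{n,\ sp\sqrt n/\ln n\}\gtrsim\min\{n,\ t\sqrt n/\ln^2n\}.\qquad\blacksquare$$

### C.3 Completing the Proof

Draw the inputs from the distribution of Lemma 3, and let every label be $0$. Use $\hat{\mathcal Y}=[0,1]$ and $\ell(y,\hat y)=|y-\hat y|$. With $\rho=\min\{1,\beta R/n\}$, define

$$h_i(\mathbf x)\triangleq\min\{\rho,\ \beta f(\mathbf x)/n\}\qquad(i\in[n]).$$

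This hypothesis has $\beta$-uniform collective stability. Its loss $L(h,\mathbf Z)$ lies in $[0,\rho]$ and equals each endpoint with probability at least $c_1$.

The centered sum $W=m\big(\overline L(h)-L(h,\hat{\mathbf Z})\big)/\rho$ therefore satisfies

$$c_1m/2\le\mathbb EW^2\le m,\qquad\mathbb EW^4\le3m^2.$$

By Hölder's inequality,

$$\mathbb EW_+=\tfrac12\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{2(\mathbb EW^4)^{1/2}}\gtrsim\sqrt m.$$

The Paley–Zygmund inequality then gives

$$\Pr\{W\ge\tfrac12\mathbb EW_+\}\ge\frac{(\mathbb EW_+)^2}{4\,\mathbb EW^2}\gtrsim1.$$

On this event, since $\beta\ge1$,

$$\overline L(h)-L(h,\hat{\mathbf Z})\gtrsim\frac\rho{\sqrt m}\gtrsim\frac1{\sqrt m}\min\Big\{1,\ \frac{\beta t}{\sqrt n\,\ln^2n}\Big\}.\qquad\blacksquare$$
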